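\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\underline{Step (#1):}}

\title{Functional estimation for nonstationary time series\\
up to L\'evy's modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

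\begin{abstract}
A change in a time series may last for a short time only, and a functional
central limit theorem in the uniform norm is too coarse to detect it. For
integrated nonlinear parameters of a locally stationary series, such a theorem
was proved by Mies (2023), assuming more than two moments and the existence of
an accurate pilot estimator. In this paper, an explicit estimator is constructed
whose standardized error converges to the same Gaussian process in every
separable H\"older-type space that contains the paths of this process. Only two
moments are needed, and no pilot estimator is presupposed. Even for the mean,
convergence in all these spaces was previously obtained under sub-Gaussian
tails. With slightly more than two moments, the error is coupled to Gaussian
white noise on all intervals of at least polylogarithmic length. This yields
pivotal multiscale confidence intervals and change-point tests.

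\textbf{Keywords:} H\"olderian invariance principle; heavy tails; locally
stationary process; multiscale inference; $p$-variation
\end{abstract}

\section{Introduction}

The variance or autocorrelation of a time series may drift over the whole
observation period, or it may depart from its usual level during a brief episode.
Since the duration is rarely known in advance, inference should be valid on many
time scales at once. Heavy tails make this difficult, because on a short interval
a single large observation resembles a change.

We study this problem for locally stationary time series \citep{Dahlhaus1997} in
the causal form of \citet{ZhouWu2009},
\begin{align*}
X_{t,n}=G_n(\tfrac tn,\beps_t)\in\R^d,\qquad t=1,\ldots,n,
\end{align*}
where $\beps_t=(\epsilon_t,\epsilon_{t-1},\ldots)$ collects iid innovations. With
$\mu_u^n=\E G_n(u,\beps_0)$ and a smooth function $f$, the parameter at time $t$
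is $\theta_{t,n}=f(\mu^n_{t/n})$. Taking powers and lagged products of a series
as the components of $X_{t,n}$, one obtains variances, autocorrelations and
regression coefficients in this way. The object to be estimated is the integrated
parameter, in its discrete or its continuous version,
\begin{align*}
\bar F_n(u)=\int_0^u\theta_{\lceil nv\rceil,n}\,dv,\qquad
F_n(u)=\int_0^uf(\mu^n_v)\,dv.
\end{align*}

\citet[Theorem 3.2]{Mies2023} linearizes $f$ around a pilot estimator of $\mu^n$.
He shows that the error of the resulting estimator $M_n$, multiplied by
$\sqrt n$, converges in $D[0,1]$ to a time-changed Brownian motion $M$. The
theorem requires $q>2$ moments, geometrically decaying dependence, and kernels of
bounded $p$-variation with $p<4$. It also presupposes a one-sided pilot estimator
with cumulative squared error $o_P(\sqrt n)$. Such a pilot is exhibited there for
means which are, up to a vanishing perturbation, H\"older continuous with
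exponent above $\frac12$. The stochastic part of the argument was extended to
polynomially decaying dependence by \citet{Mies2024}, again in $D[0,1]$. In this
topology, the limit theorem says nothing about the standardized error on
intervals of $o(n)$ observations.

Short intervals are controlled by convergence in a H\"older-type space $C_0^w$
with modulus $w$. Brownian paths lie in $C_0^w$ exactly if $w$ is of larger order
than L\'evy's modulus $w_0(h)=\sqrt{h\log(e/h)}$. Our main result,
Theorem~\ref{thm:main}, gives an explicit estimator $\widehat F_n$ such that
\begin{align*}
\sqrt n(\widehat F_n-\bar F_n)\Rightarrow M\quad\text{in }C_0^w
\quad\text{for every $w$ with } w_0(h)/w(h)\to0 \text{ as } h\to0.
\end{align*}
It needs only $q=2$ moments and makes no assumption about a pilot estimator. It
covers $p<2$ if $f$ has two bounded derivatives, and all $p<4$ if $f$ has three.
For $q>2$, Theorem~\ref{thm:coupling} adds a Gaussian approximation which is
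accurate on all intervals of at least polylogarithmic length.

Such results are out of reach for partial sums, and hence for $M_n$. For iid
data, convergence with $w(h)=h^\alpha$ holds if and only if
$P(|X_1|>x)=o(x^{-1/(1/2-\alpha)})$, see \citet{Lamperti1962} and \citet{RS2004}.
Versions for nonstationary functional data are given by \citet{KDW2025}. The work
closest to ours is \citet[Corollary 2.10]{KM2025}, who reach all moduli above
$w_0$ for locally stationary series and also study the critical seminorm. They
treat the mean, assume $p=1$, and need sub-Gaussian observations. Their
dependence coefficients may decay polynomially but are measured in the
sub-Gaussian norm, so the two dependence conditions are not nested. The
multiscale statistic of \citet{DS2001} has been justified on intervals of
polylogarithmic length under exponential moments \citep{FMS2014}. Under
polynomial moments, the shortest interval has to grow like a power of $n$
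\citep{DEV2020,KV2020}. Signed ranks avoid moment conditions but use the symmetry
of the errors \citep{Rohde2008}. In Section~\ref{sec:cp}, we reach
polylogarithmic lengths for nonlinear parameters under any $q>2$.

Our estimator is not a partial sum of a single transformed series. Each Haar
coefficient of $(\theta_{t,n})_t$ is estimated with a truncation level and a bias
correction suited to its own scale. Several known ideas enter. Truncated means
have Gaussian-type deviations at a prescribed confidence level
\citep{Catoni2012,BCL2013}, and truncated wavelet coefficients occur in
\citet{DJ1996}. The description of H\"older norms by coefficients is due to
\citet{Ciesielski1960}, and \citet{CN2014} prove limit theorems in related
multiscale spaces. Second-order corrections of integral functionals go back to
\citet{BR1988}, \citet{BM1995} and \citet{Laurent1996}, and the lagged pilot is
taken from \citet{Mies2023}. The difficulty is to control the truncation bias,
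the nonlinear bias and the deviations on all scales without losing a logarithmic
factor.

Section~\ref{sec:model} states the assumptions, Section~\ref{sec:est} contains
the estimator and the limit theorems, and Section~\ref{sec:cp} applies them to
change-point problems. Appendix~\ref{sec:remarks} discusses the sharpness of the
conditions. The proofs are collected in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner
product, and $\|X\|_{L_q}=(\E\|X\|^q)^{1/q}$. The gradient $Df$ is a row vector.
The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $\Rightarrow$ is weak
convergence. The map $\phi_T(x)=\max(-T,\min(x,T))$ acts on vectors
coordinatewise. An interval $I\subset\{1,\ldots,n\}$ is a set of $|I|$
consecutive integers.

\section{Model}\label{sec:model}

We adopt the conditions of \citet{Mies2023}, except that $q=2$ is admitted. Let
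$\tilde\beps_{0,j}$ be $\beps_0$ with $\epsilon_{-j}$ replaced by an independent
copy. Let $\|G_n\|_{p-var}^p$ be the supremum of
$\sum_i\|G_n(u_i,\beps_0)-G_n(u_{i-1},\beps_0)\|_{L_q}^p$ over all finite
partitions of $[0,1]$. For some $q\ge2$, $p\ge1$, $\rho\in(0,1)$, $C_G<\infty$
and a limiting kernel $G$, we assume
\begin{align}
\sup_u\|G_n(u,\beps_0)-G(u,\beps_0)\|_{L_q}&\to0,\tag{A.1}\label{A1}\\
\sup_u\|G_n(u,\beps_0)\|_{L_q}+\|G_n\|_{p-var}&\le C_G,\tag{A.2}\label{A2}\\
\sup_u\|G_n(u,\beps_0)-G_n(u,\tilde\beps_{0,j})\|_{L_q}&\le C_G\rho^j,
\qquad j\ge1.\tag{A.3}\label{A3}
\end{align}
The left side of \eqref{A3} is the physical dependence measure of \citet{Wu2005}.

Put $\mu_u=\E G(u,\beps_0)$, and let $\mathcal M^\delta$ be the open
$\delta$-neighborhood of the convex hull of $\{\mu_u:u\in[0,1]\}$. For some
$\delta\in(0,\infty)$ and $s\in(\frac32,3]$, the real function $f$ is to satisfy
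\begin{align}
f\in C^s(\mathcal M^\delta),\qquad p<2(s-1).\tag{A.4}\label{A4}
\end{align}
Here $f\in C^s$ means that $f$ and its derivatives up to order $\lceil s\rceil-1$
are bounded, and that the last of them is H\"older continuous with exponent
$s+1-\lceil s\rceil$. The condition on $f$ in \citet{Mies2023} gives $s=2$, and
all examples in that paper allow $s=3$. Note that \eqref{A4} implies $p<4$.

The limit process is $M(u)=B(Q(u))$, where $B$ is a standard Brownian motion and
\begin{align*}
Q(u)=\int_0^u\sigma^2(v)\,dv,\qquad
\sigma^2(v)=\sum_{j\in\mathbb Z}Df(\mu_v)
\Cov\big(G(v,\beps_0),G(v,\beps_j)\big)Df(\mu_v)^T.
\end{align*}
Define $\sigma_n^2(v)$ in the same way from $G_n$ and $\mu^n$, and set
$\sigma_{t,n}=\sigma_n(t/n)$.

A \emph{modulus} is a continuous nondecreasing function $w$ on $[0,1]$ which
vanishes exactly at zero. The space $C_0^w$ consists of the functions $x$ on
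$[0,1]$ with $x(0)=0$ and
\begin{align*}
\lim_{h\to0}\ \sup_{0<|u-v|\le h}\frac{|x(u)-x(v)|}{w(|u-v|)}=0.
\end{align*}
It is a separable Banach space with norm
$\|x\|_w=\sup_{u\ne v}|x(u)-x(v)|/w(|u-v|)$. Convergence in $C_0^w$ implies
uniform convergence. The following example shows why a new estimator is needed.

\begin{example}
Let $f(x)=x$ and $X_{t,n}=\epsilon_t$, where $\epsilon_t$ is symmetric with
$P(|\epsilon_t|>x)=x^{-q'}$ for $x\ge1$ and some $q'>q$. The pilot cancels from
$M_n$, which becomes a partial sum process. The largest observation has order
$n^{1/q'}$. For $w(h)=h^\alpha$, the norm of the linear interpolation of
$\sqrt nM_n$ is therefore at least of order $n^{\alpha-1/2+1/q'}$. Hence
\eqref{A1}--\eqref{A4} do not imply a limit theorem for $M_n$ with any exponent
$\alpha>\frac12-\frac1q$.
\end{example}

\section{Estimating integrated parameters on all scales}\label{sec:est}

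The construction uses an integer $L=L_n$ and a fixed number $\eta$ such that, for
large $n$,
\begin{align}\label{eq:tuning}
C_0\log n\le L\le\log(n)^2,\qquad
0\le\eta\le\min\Big\{\kappa,\frac{q-2}{4q-2}\Big\}.
\end{align}
Here $C_0$ is a sufficiently large constant depending on $d,C_G,\rho,\delta$
only, and
\begin{align*}
\kappa=\frac12\min\Big\{\frac{s}{p+2}-\frac12,\ \frac14\Big\}\in(0,\tfrac18].
\end{align*}

We begin with the pilot estimator. For $t\ge L$ and windows
$k\in\{L,2L,4L,\ldots\}$ with $k\le t$, let
\begin{align*}
\hat\mu_t^k=\frac1k\sum_{i=t-k+1}^t\phi_{\sqrt{k/\log n}}(X_{i,n}).
\end{align*}
Following \citet{Lepski1990}, we set $\hat\mu_{t,n}=\hat\mu_t^k$ for the largest
window $k$ such that $\|\hat\mu_t^k-\hat\mu_t^{k'}\|\le4\sqrt{L/k'}$ for all
windows $k'\le k$. This estimator uses only the data up to time $t$. Let
$\mathcal K$ be the closure of $\mathcal M^{\delta/2}$.

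\begin{proposition}\label{prop:pilot}
Let \eqref{A1}--\eqref{A3} hold and $L\ge C_0\log n$. For large $n$, there is an
event $\Omega_1$ of probability at least $1-C/n$ on which
$\hat\mu_{t,n}\in\mathcal K$ for all $t\ge L$, and
\begin{align*}
\sum_{t\in S}\|\hat\mu_{t,n}-\mu^n_{t/n}\|^\nu\le C_\nu\,m\,(L/m)^{\nu/(p+2)}
\end{align*}
for all $\nu\in(0,p+2)$, all $m\ge 1$, and all $S\subset\{L,\ldots,n\}$ with
$|S|\le m$.
\end{proposition}

For $\nu=2$ and $m=n$, this is the rate $n^{p/(p+2)}$ up to a logarithmic factor.
\citet[Appendix A.2]{Mies2023} left open whether a one-sided estimator attains
that rate; see \citet{BW2019} for $p=1$ and independent noise. For us it matters
that the bound holds on all short stretches simultaneously.

Let $A(a)=D^2f(a)$ if $s>2$, and $A(a)=0$ otherwise. For
$a\in\mathcal M^\delta$ define
\begin{align*}
H(a;x,y)=f(a)+\tfrac12Df(a)(x+y-2a)+\tfrac12(x-a)^TA(a)(y-a).
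\end{align*}
Any measurable extension to other values of $a$ may be used. For a scale $m$ with
$L\le m\le N$, where $N$ is the smallest power of two with $N\ge n$, put
\begin{align}\label{eq:scale}
x_m=\log(eN/m),\qquad T_m=(m/x_m)^{\frac12-2\eta},\qquad
b_m=L\lceil(m/L)^\eta\rceil.
\end{align}
The pseudo-observations at scale $m$ are
\begin{align}\label{eq:Y}
Y_t^m=\frac1{b_m}\sum_{\ell=2b_m+1}^{3b_m}
\phi_{T_m}\big(H(\hat\mu_{t-2b_m,n};X_{t,n},X_{t+\ell,n})\big),
\qquad 3b_m\le t\le n-3b_m,
\end{align}
and $Y_t^m=0$ for all other $t\le N$.

Let $\Psi$ be the orthonormal Haar basis of $\R^N$. For every dyadic interval of
length $m\ge2$, it contains the vector which equals $m^{-1/2}$ on the left half,
$-m^{-1/2}$ on the right half, and zero elsewhere. We call $m=m(\psi)$ the scale
of this vector $\psi$. The basis also contains the constant vector $N^{-1/2}$, to
which we assign the scale $N$. Our estimator is
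\begin{align}\label{eq:est}
(\hat\theta_{t,n})_{t\le N}
=\sum_{\psi\in\Psi:\ m(\psi)\ge L}\ip{Y^{m(\psi)}}{\psi}\,\psi,\qquad
\widehat F_n(u)=\int_0^u\hat\theta_{\lceil nv\rceil,n}\,dv.
\end{align}
A large observation thus enters the coarse coefficients in full, which keeps the
bias small. It is clipped in the fine coefficients, where it would dominate.

\begin{theorem}\label{thm:main}
Let \eqref{A1}--\eqref{A4} hold for some $q\ge2$, and choose $L$ and $\eta$
according to \eqref{eq:tuning}. Let $w$ be a modulus such that
\begin{align}\label{eq:w}
\lim_{h\to0}\frac{w_0(h)}{w(h)}=0,\qquad
\lim_{n\to\infty}L_n\sup_{0<h\le n^{-1/2}}\frac h{w(h)^2}=0.
\end{align}
Then, as $n\to\infty$,
\begin{align*}
W_n=\sqrt n(\widehat F_n-\bar F_n)\Rightarrow M\qquad\text{in }C_0^w.
\end{align*}
If $L_n=\mathcal O(\log n)$, then the second condition in \eqref{eq:w} follows
from the first, and moreover $\|W_n\|_{w_0}=\mathcal O_P(1)$. If $p<2$, all
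assertions also hold with $F_n$ in place of $\bar F_n$.
\end{theorem}

The limit is that of \citet{Mies2023}, so the stronger topology costs no
asymptotic variance. The first condition in \eqref{eq:w} is necessary, see
Proposition~\ref{prop:sharp}.

\begin{remark}
To reach every modulus above $w_0$, one needs an upper bound on $C_0$. The choice
$\eta=0$, $L=\lceil\log n\log\log n\rceil$ requires no knowledge of
$p,q,\rho,C_G$ or $\delta$. It still covers
$w(h)=\sqrt h\,(2\gamma+\log(1/h))^\gamma$ for all $\gamma>\frac12$, and hence
$w(h)=h^\alpha$ for all $\alpha\in(0,\frac12)$.
\end{remark}

\begin{remark}
For $p\in[2,4)$, we ask for more smoothness of $f$ than \citet{Mies2023}, who
assumes a fast pilot estimator instead. The relation $s>1+p/2$ corresponds to the
condition of \citet{INK1986} for smooth functionals in Gaussian white noise.
\end{remark}

For Gaussian approximations with exact constants on short intervals, we use
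$q>2$.

\begin{theorem}\label{thm:coupling}
Let \eqref{A1}--\eqref{A4} and \eqref{eq:tuning} hold with $q>2$ and $\eta>0$.
There are constants $c,C>0$ with the following property. For all large $n$ and
every $R\in[1,n]$, an extension of the probability space carries iid standard
normal variables $Z_1,\ldots,Z_n$ such that, with probability at least $1-C/n$,
\begin{align*}
\Big|\sum_{t\in I}\big(\hat\theta_{t,n}-\theta_{t,n}-\sigma_{t,n}Z_t\big)\Big|
\le CL^2\Big(\sqrt R+R^{-c}\sqrt{|I|}\Big)
\end{align*}
simultaneously for all intervals $I\subset\{1,\ldots,n\}$.
\end{theorem}

The estimator does not depend on $R$. If $R$ is a large power of $\log n$, the
error divided by $\sqrt{|I|}$ is smaller than any given power of $1/\log n$,
uniformly over all intervals longer than some power of $\log n$. On these
intervals, the $\hat\theta_{t,n}$ may be treated as observations from the
Gaussian regression model $\theta_{t,n}+\sigma_{t,n}Z_t$.

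\section{Multiscale change-point detection}\label{sec:cp}

To use Theorem~\ref{thm:coupling}, we have to estimate
$V(I)=\sum_{t\in I}\sigma_{t,n}^2$. Let $k=k_n$ be a power of two, let
$\mathcal I_n$ be the family of intervals with $|I|\ge k^4$, and set
\begin{align*}
\widehat V(I)=k\sum_{\psi:\ m(\psi)=k,\ \operatorname{supp}\psi\subset I}
\ip{\hat\theta}{\psi}^2,\qquad
\widehat\Gamma(I)=\sqrt{2\log\frac{e\widehat V(\{1,\ldots,n\})}{\widehat V(I)}}.
\end{align*}
By \citet[Theorem 2.1]{DS2001}, the random variable
\begin{align*}
T^*=\sup_{0\le u<v\le1}\Big\{\frac{|B(v)-B(u)|}{\sqrt{v-u}}
-\sqrt{2\log\frac e{v-u}}\Big\}
\end{align*}
is almost surely finite. Given $\alpha\in(0,1)$, choose $t_\alpha$ with
$P(T^*\ge t_\alpha)\le\alpha$. Let $\mathcal C(I)$ be the closed interval with
center $|I|^{-1}\sum_{t\in I}\hat\theta_{t,n}$ and radius
$|I|^{-1}\widehat V(I)^{1/2}(t_\alpha+\widehat\Gamma(I))$. We reject constancy of
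$\theta_{t,n}$ if two of the sets $\mathcal C(I)$, $I\in\mathcal I_n$, are
disjoint.

\begin{proposition}\label{prop:DS}
Let the conditions of Theorem~\ref{thm:coupling} hold, and let
$\inf_u\sigma^2(u)>0$. There is an $A_0<\infty$ such that the following holds if
$\log(n)^{A_0}\le k_n\ll n^{1/4}$.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{align*}
\max_{I\in\mathcal I_n}\Big\{\widehat V(I)^{-1/2}
\Big|\sum_{t\in I}(\hat\theta_{t,n}-\theta_{t,n})\Big|-\widehat\Gamma(I)\Big\}
\Rightarrow T^*.
\end{align*}
Hence, with asymptotic probability at least $1-\alpha$, every $\mathcal C(I)$
contains $|I|^{-1}\sum_{t\in I}\theta_{t,n}$, and the test has asymptotic level
at most $\alpha$.
\item[(ii)] Let $\theta_{t,n}=\theta_0+\Delta_n\one(t\in I_n)$ with
$I_n\in\mathcal I_n$ and $|I_n|\ll n$. The power tends to one if
$|\Delta_n||I_n|/\sqrt{V(I_n)}-\sqrt{2\log(n/|I_n|)}\to\infty$.
\end{enumerate}
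\end{proposition}

The limit is pivotal, so no bootstrap is needed. The bootstrap of
\citet{Mies2023} is justified for $q>4$, whereas $q>2$ suffices here. Part (i)
also holds under the alternative. On the coverage event, every pair of disjoint
confidence intervals therefore points to a true change. The threshold in (ii) has
the form of the Gaussian detection boundary in \citet{DS2001}, including the
factor $2$. A CUSUM statistic needs $|\Delta_n||I_n|$ to be of order $\sqrt n$.
These statements are asymptotic, and we have not optimized $A_0$.

\appendix
\section{Further remarks}\label{sec:remarks}

The range of moduli, the geometric decay in \eqref{A3}, and the bound $p<4$ in
Theorem~\ref{thm:main} cannot be improved. Below, $\tilde F_n$ is an arbitrary
sequence of estimators with continuous paths.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] If $Q(1)>0$ and $P(M\in C_0^w)>0$, then $w_0(h)/w(h)\to0$ as $h\to0$.
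\item[(ii)] Let $f(x)=x$, and let $\delta_j>0$ be nonincreasing with
$\delta_j^{1/j}\to1$. There are kernels satisfying \eqref{A1}, \eqref{A2} with
$p=1$, and \eqref{A3} with $\delta_j$ in place of $\rho^j$, for which
$\sqrt n\|\tilde F_n-\bar F_n\|_{w_0}$ is not bounded in probability.
\item[(iii)] Let $f(x)=x^2$. There are kernels satisfying
\eqref{A1}--\eqref{A3} with $p=4$ for which $\sqrt n(\tilde F_n(1)-\bar F_n(1))$
does not converge weakly to $M(1)$.
\end{enumerate}
\end{proposition}

Part (iii) is the classical smoothness threshold $\frac14$ of \citet{BR1988} and
is included for completeness. Its proof matches moments as in \citet{WBCL2008}.

\section{Technical proofs}\label{sec:proofs}

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line and
depend on the model and on $\eta$ only. We drop the index $n$ and, for integer
$t$, write $\mu_t=\mu^n_{t/n}$ and $g_t=Df(\mu_t)$. By \eqref{A1},
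$\mu^n_u\in\mathcal M^{\delta/4}$ for all $u$. Sequences indexed by
$\{1,\ldots,n\}$ are extended by zero to vectors in $\R^N$. We take $C_0$ so
large that $\rho^L\le n^{-4}$ and $x_m\le L$. Splitting the sum into residue
classes modulo $j$, we obtain from \eqref{A2} that
\begin{align}\label{eq:pvar}
\sum_{t>j}\|\mu_t-\mu_{t-j}\|^p
\le\sum_{t>j}\|G_n(\tfrac tn,\beps_0)-G_n(\tfrac{t-j}n,\beps_0)\|_{L_2}^p
\le jC_G^p.
\end{align}

\subsection{Moment and deviation inequalities}

Let $\F_t=\sigma(\epsilon_i:i\le t)$ and $\F_{t',t}=\sigma(\epsilon_i:t'<i\le t)$.
We call a sequence $(V_t)$ \emph{regular} if $V_t$ is $\F_t$-measurable and, for
each $j\ge0$, lies within $L_2$-distance $C\rho^j$ of an $\F_{t-j,t}$-measurable
variable. The best such variable is $\E(V_t|\F_{t-j,t})$. Regularity is preserved
by sums, by bounded deterministic factors, by Lipschitz maps, and by passing to
$\E(V_t|\F_{t-i,t})$ for a given $i$. The increments of the martingale
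$i\mapsto\E(X_t|\F_{t-i,t})$ have norm at most $C\rho^i$ by \eqref{A3}, so
$(X_t)$ is regular.

If $(V_t)$ is regular and $U$ is $\F_{t-j}$-measurable, then $U$ is independent
of $\E(V_t|\F_{t-j,t})$. Hence, for $|c_t|\le1$,
\begin{align}\label{eq:cov}
|\Cov(U,V_t)|\le C\rho^j\|U\|_{L_2},\qquad
\Var\Big(\sum_tc_tV_t\Big)\le C\sum_t|c_t|\,\|V_t\|_{L_2}.
\end{align}

The Bernstein inequalities of \citet{MPR2009} and \citet{Zhang2021} contain
logarithmic factors which we cannot afford, so we derive the form we need.

\begin{lemma}\label{lem:bern}
Let $V_1,\ldots,V_m$ be real and regular with $|V_t|\le T$, and put
$S=\sum_t(V_t-\E V_t)$. Then $\log\E e^{\lambda S}\le C\lambda^2m$ for
$|\lambda|\le c/T$. Consequently,
$P(|S|>C(\sqrt{mz}+Tz))\le2e^{-z}$ for all $z>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
Let $\gamma=\sqrt\rho$ and $\Gamma=\sum_{j\ge1}j\gamma^j$. Choose $c_0>0$ with
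$4c_0\Gamma\le1$ and $2c_0(2+\Gamma)\le\log(1/\gamma)$, and let
$|\lambda|\le c_0/T$. We have $\lambda(V_t-\E V_t)=\sum_{j\ge1}D_{t,j}$ almost
surely, where
\begin{align*}
D_{t,j}=\lambda\E(V_t|\F_{t-j,t})-\lambda\E(V_t|\F_{t-j+1,t}),\qquad
\E D_{t,j}=0,\qquad\E D_{t,j}^2\le C\lambda^2\rho^{2j}.
\end{align*}
Put $A_{t,j}=\{|D_{t,j}|>c_0\gamma^j\}$ and $D'_{t,j}=D_{t,j}\one(A_{t,j}^c)$.
Then $P(A_{t,j})+|\E D'_{t,j}|\le C\lambda^2\rho^j$. Call $t$ bad if some
$A_{t,j}$ occurs, and let $\nu$ be the number of bad times. The difference
$\lambda(V_t-\E V_t)-\sum_jD'_{t,j}$ vanishes unless $t$ is bad, and it never
exceeds $c_0(2+\Gamma)$. Therefore
\begin{align}\label{eq:bernsplit}
\lambda S\le S'+C\lambda^2m+c_0(2+\Gamma)\nu,\qquad
S'=\sum_{t,j}(D'_{t,j}-\E D'_{t,j}).
\end{align}

Write $S'=\sum_j\sum_{i=1}^jS_{j,i}$, where $S_{j,i}$ collects the terms with
index $j$ and $t\equiv i$ modulo $j$. These terms are independent. The weights
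$\pi_j=\gamma^j/\Gamma$ satisfy $\sum_jj\pi_j=1$, and each summand of
$2S_{j,i}/\pi_j$ is bounded by $4c_0\Gamma\le1$. H\"older's inequality and the
bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\begin{align*}
\log\E e^{2S'}\le\sum_{j,i}\pi_j\log\E e^{2S_{j,i}/\pi_j}
\le C\lambda^2m\sum_j\rho^{2j}/\pi_j\le C\lambda^2m.
\end{align*}

To bound $\nu$, let $t_1$ be the largest bad time and choose $j_1$ such that
$A_{t_1,j_1}$ occurs. Let $t_2$ be the largest bad time not exceeding $t_1-j_1$,
and so on. The intervals $(t_i-j_i,t_i]$ are disjoint and cover all bad times, so
$\nu\le\sum_ij_i$. Thus
$\gamma^{-\nu}\le\sum_{\mathcal S}\prod_{(t,j)\in\mathcal S}\gamma^{-j}\one(A_{t,j})$,
where $\mathcal S$ runs through all families of pairs with disjoint intervals,
including the empty family. Within a family, the events
$A_{t,j}\in\F_{t-j,t}$ are independent. Hence
\begin{align*}
\E\gamma^{-\nu}\le\prod_{t,j}\big(1+\gamma^{-j}P(A_{t,j})\big)\le e^{C\lambda^2m}.
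\end{align*}
The first claim follows from \eqref{eq:bernsplit} and the Cauchy--Schwarz
inequality, and the second from Chernoff's bound.
\end{proof}

\subsection{Properties of the pilot estimator}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
Clipping at $T=\sqrt{k/\log n}$ changes the mean of a coordinate of $X_i$ by at
most $C_G^2/T$. Apply Lemma~\ref{lem:bern} with $z=3\log n$ to each coordinate.
By a union bound, there is an event $\Omega_1$ of probability at least $1-C/n$ on
which, for all $t$ and $k$,
\begin{align*}
\Big\|\hat\mu_t^k-\frac1k\sum_{i=t-k+1}^t\mu_i\Big\|
\le C_1\sqrt{\frac{\log n}k}\le\min(1,\delta/4)\sqrt{\frac Lk}.
\end{align*}
Here $C_1$ depends on $d,C_G,\rho$ only, so the last step holds for large $C_0$.
On $\Omega_1$ we thus have $\hat\mu_t\in\mathcal K$, and the errors
$e_t=\|\hat\mu_t-\mu_t\|$ are bounded.

Let $o(t,k)=\max_{t-k<i\le t}\|\mu_i-\mu_t\|$. Suppose that $k\le t$ and
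$o(t,k)\le\sqrt{L/k}$. Then $\|\hat\mu_t^{k'}-\mu_t\|\le2\sqrt{L/k'}$ for all
$k'\le k$. So the selected window is at least $k$, and $e_t\le6\sqrt{L/k}$. As in
\eqref{eq:pvar}, we have $\sum_{t\ge k}o(t,k)^p\le kC_G^p$. For every $k=2^jL$,
this yields
\begin{align*}
\#\{t:e_t>6\sqrt{L/k}\}\le k+kC_G^p(k/L)^{p/2}.
\end{align*}
By monotonicity and boundedness, $\#\{t:e_t>y\}\le CLy^{-p-2}$ for all $y>0$.
Therefore
\begin{align*}
\sum_{t\in S}e_t^\nu\le\int_0^\infty\nu y^{\nu-1}\min(m,CLy^{-p-2})\,dy
\le C_\nu m(L/m)^{\nu/(p+2)}.
\end{align*}
\end{proof}

\subsection{Errors of the Haar coefficients}

Introduce the regular sequences
\begin{align*}
\bar X_t=\E(X_t|\F_{t-L,t}),\qquad\xi_t=\bar X_t-\mu_t,\qquad
\chi_t=g_t(X_t-\mu_t).
\end{align*}
Let $\tau(T)^2$ be the supremum of $\E U^2\one(|U|>T)$ over all large $n$ and all
variables $U$ of the form $\chi_t$, $g_t\xi_t$, or
$H(a;\bar X_t,\bar X_{t+\ell})$ with $a\in\mathcal K$ and $\ell\ge L$. The last
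variable is bounded by $C(1+\|\bar X_t\|)(1+\|\bar X_{t+\ell}\|)$, with
independent factors. We claim that
\begin{align}\label{eq:tau}
\tau(T)^2\le CT^{2-q},\qquad\lim_{T\to\infty}\tau(T)=0.
\end{align}
The bound follows from $\|U\|_{L_q}\le C$. To get the limit for $q=2$, note that
a map of finite $p$-variation into $L_2$ has one-sided limits, and hence a totally
bounded range. By \eqref{A1}, the set of all $G_n(u,\beps_0)$ is totally bounded
in $L_2$, so the $\|X_t\|^2$ are uniformly integrable. This property is inherited
by conditional expectations and by products of two independent factors.

Put $e_\psi=\ip{\hat\theta-\theta}{\psi}$. If $m(\psi)<L$, then
$|e_\psi|=|\ip\theta\psi|\le C\sqrt L$. Now fix $\psi$ with scale $m\ge L$ and
support $J$. Abbreviate
\begin{align*}
T=T_m,\qquad b=b_m,\qquad r=m/L,\qquad c_t=\sqrt m\,\psi_t\in\{0,\pm1\},\qquad
\mathcal T=[3b,n-3b].
\end{align*}
Sums over $\ell$ run from $2b+1$ to $3b$. From $r\le m/x_m\le m$ and
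$\eta\le\frac18$ we get
\begin{align}\label{eq:sizes}
Lr^\eta\le b\le2Lr^\eta\le2m,\qquad r^{1/4}\le T\le\sqrt{m/x_m},\qquad
bT/\sqrt m\le2Lr^{-\eta}.
\end{align}
The sequence $(c_t)$ has at most three jumps. Hence, for any numbers
$z_1,\ldots,z_n$,
\begin{align}\label{eq:shift}
\Big|\sum_{t\in\mathcal T}\frac{c_t}{2b}\sum_\ell(z_t+z_{t+\ell})
-\sum_{t=1}^nc_tz_t\Big|\le Cb\max_t|z_t|.
\end{align}

Let $a_t=\hat\mu_{t-2b}$ if this point lies in $\mathcal K$, and let $a_t$ be a
fixed point of $\mathcal K$ otherwise. For $t\in\mathcal T$ define
\begin{align*}
\bar Y_t=\frac1b\sum_\ell\phi_T\big(H(a_t;\bar X_t,\bar X_{t+\ell})\big),\qquad
y_t=\frac1b\sum_\ell\E\phi_T\big(H(a;\bar X_t,\bar X_{t+\ell})\big)\Big|_{a=a_t},
\end{align*}
and set both to zero for $t\notin\mathcal T$. Then
\begin{align*}
e_\psi=\ip{Y^m-\bar Y}\psi+\ip{y-\theta}\psi+\ip{\bar Y-y}\psi
=I^1_\psi+I^2_\psi+I^3_\psi.
\end{align*}
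By the Cauchy--Schwarz inequality,
\begin{align*}
\E\sup_{a\in\mathcal K}|H(a;X_t,X_{t+\ell})-H(a;\bar X_t,\bar X_{t+\ell})|
\le C\rho^L\le Cn^{-4}.
\end{align*}
Average over $\ell$, sum over $t$ and over the scales, and apply Markov's
inequality. This gives an event $\Omega_2\subset\Omega_1$ of probability at least
$1-C/n$ on which $|I_\psi^1|\le1/n$ for all $\psi$.

The term $I_\psi^2$ is the bias. Write
$d_{t,\ell}=\|\mu_t-a_t\|+\|\mu_{t+\ell}-a_t\|$.

\begin{lemma}\label{lem:bias}
On $\Omega_1$, we have
$\sum_{t\in J\cap\mathcal T}d_{t,\ell}^s\le Cmr^{-1/2-\kappa}$ for every $\ell$,
and
\begin{align*}
|I_\psi^2|\le C\sqrt L\,r^{-\kappa}+C\sqrt{x_m}\cdot
\begin{cases}\tau(T)^2,&\eta=0,\\ r^{-\eta},&\eta>0.\end{cases}
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Put $\beta=\frac12+2\kappa\le\frac34$. Then $\beta(p+2)\le s$, and
$\beta p\le\min(s,2)$ because $s\le3$ and $p<4$. By \eqref{eq:pvar} and
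H\"older's inequality, a sum of $\|\mu_t-\mu_{t-j}\|^{\beta p}$ over at most $m$
values of $t$, with $j\le5b$, is at most $Cm(b/m)^\beta$. We combine this with
Proposition~\ref{prop:pilot} for $\nu=\beta(p+2)$. All distances are bounded, so
exponents may be lowered at the cost of a constant. We obtain
\begin{align}\label{eq:dsum}
b+\sum_{t\in J\cap\mathcal T}\big(d_{t,\ell}^s+\|\mu_{t+\ell}-\mu_t\|^2\big)
\le Cm(b/m)^\beta\le Cmr^{-1/2-\kappa},
\end{align}
where the last step uses $(1-\eta)\beta\ge\frac12+\kappa$.

By independence, $\E H(a;\bar X_t,\bar X_{t+\ell})=H(a;\mu_t,\mu_{t+\ell})$.
Moreover,
\begin{align*}
H(a;x,y)=\tfrac12H(a;x,x)+\tfrac12H(a;y,y)-\tfrac14(x-y)^TA(a)(x-y),
\end{align*}
and Taylor's theorem gives $|H(a;x,x)-f(x)|\le C\|x-a\|^s$ on $\mathcal K$.
Clipping changes the expectation by at most $\tau(T)^2/T$. Thus, for
$t\in\mathcal T$,
\begin{align*}
\Big|y_t-\frac1{2b}\sum_\ell(\theta_t+\theta_{t+\ell})\Big|
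\le\frac Cb\sum_\ell\big(d_{t,\ell}^s+\|\mu_{t+\ell}-\mu_t\|^2\big)
+\frac{\tau(T)^2}T.
\end{align*}
With \eqref{eq:shift} and \eqref{eq:dsum}, this yields
$|I_\psi^2|\le C\sqrt Lr^{-\kappa}+\sqrt m\,\tau(T)^2/T$. If $\eta=0$, then
$\sqrt m/T=\sqrt{x_m}$. If $\eta>0$, we use \eqref{eq:tau} and the inequality
$(q-1)(\frac12-2\eta)\ge\frac12+\eta$, which follows from \eqref{eq:tuning}. They
give $\sqrt m\,\tau(T)^2/T\le C\sqrt{x_m}(m/x_m)^{-\eta}\le C\sqrt{x_m}r^{-\eta}$.
\end{proof}

For the stochastic term we need a deviation bound and a linear approximation.

\begin{lemma}\label{lem:stoch}
\begin{enumerate}
\item[(a)] For all $z>0$,
$P\big(|I_\psi^3|>C(\sqrt z+z/\sqrt{x_m})\big)\le2e^{-z}$.
\item[(b)] Let $1\le T_0\le T$, and put
$\zeta_t=\phi_{T_0}(g_t\xi_t)-\E\phi_{T_0}(g_t\xi_t)$ and
$v=\tau(T_0)+r^{-1/12}+1/b$. There is a variable $D_\psi$ such that
\begin{gather*}
|I_\psi^3-\ip\zeta\psi-D_\psi|\le CbT_0/\sqrt m,\qquad\E D_\psi^2\le Cv,\\
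P\Big(\Omega_1\cap\Big\{|D_\psi|>C\sqrt{v\log n}
+C\frac{bT}{\sqrt m}\log n\Big\}\Big)\le Cn^{-3}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stoch}]
\step{i} Consider the blocks $B_i=(ib,(i+1)b]\cap J\cap\mathcal T$, of which at
most $5m/b$ are nonempty, and put $\mathcal G_i=\F_{(i-1)b}$. For $t\in B_i$, the
point $a_t$ is $\mathcal G_i$-measurable. The variables $\bar X_t$ and
$\bar X_{t+\ell}$ are $\mathcal G_{i+5}$-measurable and independent of
$\mathcal G_i$. In particular, $y_t=\E(\bar Y_t|\mathcal G_i)$.

Fix $i$ and $\ell$, and condition on $\mathcal G_i$. Since $\ell>2b$, the pairs
$(\epsilon_j,\epsilon_{j+\ell})$ with $(i-1)b<j\le(i+1)b$ are iid. The sequence
$H(a_t;\bar X_t,\bar X_{t+\ell})$, $t\in B_i$, is regular with these pairs as
innovations. Indeed, replace $\bar X_t$ and $\bar X_{t+\ell}$ by their
conditional expectations given their own last $j$ innovations. As $H$ is affine
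in each of two independent arguments, the change has $L_2$-norm at most
$C\rho^j$, uniformly in $a_t\in\mathcal K$. The same applies to
$\xi_t^TA(a_t)\xi_{t+\ell}$.

\step{ii} Let $\Delta_i=\sum_{t\in B_i}c_t(\bar Y_t-y_t)$. We apply
Lemma~\ref{lem:bern} conditionally for each $\ell$, and then Jensen's inequality
to the average over $\ell$. This gives
$\E(e^{\lambda\Delta_i}|\mathcal G_i)\le e^{C\lambda^2b}$ for $|\lambda|\le c/T$.
Iterate this bound within each residue class of $i$ modulo $5$, and combine the
five classes by H\"older's inequality. We obtain
$\log\E\exp(\lambda\sqrt mI_\psi^3)\le C\lambda^2m$ for $|\lambda|\le c/T$. Claim
(a) follows from Chernoff's bound and $T\le\sqrt{m/x_m}$.

\step{iii} Define $D_\psi=m^{-1/2}\sum_i\Delta_i'$, where
\begin{align*}
\Delta_i'=\Delta_i-\sum_{t\in B_i}\frac{c_t}{2b}\sum_\ell(\zeta_t+\zeta_{t+\ell}).
\end{align*}
The first claim in (b) is then \eqref{eq:shift}. Moreover,
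$\E(\Delta'_i|\mathcal G_i)=0$ and $|\Delta_i'|\le4bT$.

To bound the conditional variance, fix $a=a_t$ and write $A=A(a)$ and
$H=H(a;\bar X_t,\bar X_{t+\ell})$. Then
\begin{align*}
H-\E H=\tfrac12\big[Df(a)+(\mu_{t+\ell}-a)^TA\big]\xi_t
+\tfrac12\big[Df(a)+(\mu_t-a)^TA\big]\xi_{t+\ell}+\tfrac12\xi_t^TA\xi_{t+\ell}.
\end{align*}
Since $s>\frac32$, the two brackets differ from $g_t$ and $g_{t+\ell}$ by at most
$Cd_{t,\ell}^{1/2}$. Hence the centered variable
\begin{align*}
R_{t,\ell}=\phi_T(H)-\E\phi_T(H)-\tfrac12(\zeta_t+\zeta_{t+\ell})
-\tfrac12\xi_t^TA\xi_{t+\ell}
\end{align*}
satisfies $\|R_{t,\ell}\|_{L_2}\le2\tau(T_0)+Cd_{t,\ell}^{1/2}$. It is regular in
$t$ by Step (i). We have
\begin{align*}
\Delta_i'=\frac1b\sum_\ell\sum_{t\in B_i}c_tR_{t,\ell}
+\frac1{2b}\sum_\ell\sum_{t\in B_i}c_t\,\xi_t^TA(a_t)\xi_{t+\ell}.
\end{align*}
For the first sum we use \eqref{eq:cov} for each $\ell$, and convexity. In the
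second sum, the family $(\xi_t)_{t\in B_i}$ is independent of the family
$(\xi_{t'})_{(i+2)b<t'\le(i+4)b}$. By \eqref{eq:cov}, its conditional second
moment is therefore at most
\begin{align*}
Cb^{-2}\sum_{t_1,t_2}\rho^{|t_1-t_2|}\sum_{t_1',t_2'}\rho^{|t_1'-t_2'|}\le C.
\end{align*}
Altogether,
\begin{align*}
\mathcal V=\sum_i\E\big((\Delta_i')^2|\mathcal G_i\big)
\le Cm\,\tau(T_0)+\frac Cb\sum_\ell\sum_{t\in J\cap\mathcal T}d_{t,\ell}^{1/2}
+\frac{Cm}b.
\end{align*}
Thus $\mathcal V\le Cm$ always. On $\Omega_1$, Lemma~\ref{lem:bias}, Jensen's
inequality and $s\le3$ give $\mathcal V\le Cmv$.

\step{iv} Within each residue class modulo $5$, the $\Delta_i'$ are martingale
differences. Hence $\E D_\psi^2\le5\E\mathcal V/m\le C(v+1/n)\le Cv$. The
inequality of \citet{Freedman1975} implies that a sum $S$ of martingale
differences bounded by $K$, with total conditional variance $\mathcal V'$,
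satisfies $P(|S|>\sqrt{2v'z}+Kz,\ \mathcal V'\le v')\le2e^{-z}$. We apply it to
each class with $K=4bT$, $v'=Cmv$ and $z=3\log n$, which proves the last claim.
\end{proof}

\subsection{Asymptotics of the linear term}

\begin{lemma}\label{lem:linear}
For every interval $I$, we have
$|\Var(\sum_{t\in I}\chi_t)-V(I)|\le C|I|^{7/8}$. The finite-dimensional
distributions of $n^{-1/2}\sum_{t\le nu}\chi_t$ converge to those of $M(u)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Put $\chi_t(u)=Df(\mu_u^n)(G_n(u,\beps_t)-\mu^n_u)$, so that
\begin{align*}
\sigma_t^2=\Var(\chi_t)+2\sum_{j\ge1}\Cov(\chi_{t-j}(t/n),\chi_t).
\end{align*}
For $t>j$, let
$\omega_{t,j}=\|G_n(\frac tn,\beps_0)-G_n(\frac{t-j}n,\beps_0)\|_{L_2}$. By
\eqref{eq:cov} and \eqref{A4}, replacing $\chi_{t-j}(t/n)$ by $\chi_{t-j}$ changes
the $j$-th covariance by at most $C\rho^j\omega_{t,j}^{1/2}$. By \eqref{eq:pvar},
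$\sum_t\omega_{t,j}^4\le Cj$, and thus
$\sum_{t\in I,\,t>j}\omega_{t,j}^{1/2}\le Cj^{1/8}|I|^{7/8}$. The terms with
$t\in I$ and $t-j\notin I$ contribute at most $C\sum_jj\rho^j$. This proves the
first claim.

The $j$-th covariances in $\sigma_n^2(u)$ and $\sigma^2(u)$ are bounded by
$C\rho^{|j|}$. By \eqref{A1}, their difference tends to zero uniformly in $u$.
Hence $\sigma_n^2\to\sigma^2$ uniformly. In the same way, $\sigma^2$ inherits
one-sided limits from $u\mapsto G(u,\beps_0)$, so it is Riemann integrable. Sums
of $\chi_t$ over disjoint intervals have bounded covariance. For a step function
$\varphi$, the variance of $S_n=n^{-1/2}\sum_t\varphi(t/n)\chi_t$ therefore tends
to $\int_0^1\varphi^2\sigma^2$.

Let $S_n^j$ be the same sum with $\chi_t$ replaced by the centered version of
$\phi_j(\E(\chi_t|\F_{t-j,t}))$. By \eqref{eq:cov} and \eqref{eq:tau},
$\sup_n\E(S_n-S_n^j)^2\le C_\varphi(\tau(j)+\rho^j)\to0$ as $j\to\infty$. For
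fixed $j$, the central limit theorem for bounded $j$-dependent arrays
\citep{Orey1958} shows that $S_n^j$ has a normal limit, possibly degenerate,
along every subsequence on which its variance converges. It follows that
$S_n\Rightarrow\mathcal N(0,\int_0^1\varphi^2\sigma^2)$. The Cram\'er--Wold device
completes the proof.
\end{proof}

We use the following special case of a theorem of \citet{Sakhanenko1984}, see also
\citet{Zaitsev2013}. Let $U_1,\ldots,U_l$ be independent and centered, with
$|U_i|\le K$. Then an extension of the probability space carries independent
variables $N_i\sim\mathcal N(0,\E U_i^2)$ such that, for an absolute constant
$c>0$,
\begin{align}\label{eq:sakh}
\E\exp\Big(\frac cK\max_{j\le l}\Big|\sum_{i\le j}(U_i-N_i)\Big|\Big)\le1+l.
\end{align}

\begin{lemma}\label{lem:coupling}
Let $q>2$ and $R\in[1,n]$, and define $\zeta_t$ as in Lemma~\ref{lem:stoch} with
$T_0=R^{1/16}$. There are iid standard normal $Z_t$ such that, with probability
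at least $1-C/n$,
\begin{align*}
\Big|\sum_{t\in I}(\zeta_t-\sigma_tZ_t)\Big|\le CL^2R^{-c}\sqrt m
\end{align*}
for all $m\ge LR$ and all intervals $I$ with $|I|\le m$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Let $k=2L\lceil R^{1/4}\rceil$ and $J_i=((i-1)k,ik]$ for $1\le i\le n/k$. Let
$U_i'$ be the sum of $\zeta_t$ over the first $L$ indices of $J_i$, and let $U_i$
be the sum over the remaining ones. The $U_i$ are independent, and so are the
$U_i'$. Put $v_i^2=\E U_i^2$ and $s_i^2=V(J_i)$. By \eqref{eq:sakh}, there are iid
standard normal $Z_i'$ with
\begin{align}\label{eq:c1}
\max_j\Big|\sum_{i\le j}(U_i-v_iZ_i')\Big|\le CkT_0\log n
\end{align}
with probability at least $1-C/n$. Using further independent normal variables, we
choose iid standard normal $Z_t$ with $\sum_{t\in J_i}\sigma_tZ_t=s_iZ_i'$. This
only prescribes one coordinate of $(Z_t)_{t\in J_i}$ in a suitable orthonormal
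basis.

Since $\|\zeta_t-\chi_t\|_{L_2}\le\tau(T_0)+C\rho^L$, it follows from
\eqref{eq:cov}, \eqref{eq:tau} and Lemma~\ref{lem:linear} that
\begin{align*}
(v_i-s_i)^2\le C\big(k\tau(T_0)+k\rho^L+L+k^{7/8}\big)\le CkR^{-c}.
\end{align*}
An interval $I$ contains at most $|I|/k$ blocks. By Gaussian tail bounds,
Hoeffding's inequality and a union bound, the following holds with probability at
least $1-C/n$. We have $\max_t|Z_t|\le C\sqrt{\log n}$, and for all $I$,
\begin{align*}
\Big|\sum_{J_i\subset I}(v_i-s_i)Z_i'\Big|&\le CR^{-c}\sqrt{|I|\log n},\\
\Big|\sum_{J_i\subset I}U_i'\Big|&\le CLT_0\sqrt{|I|\log(n)/k}
\le CLR^{-1/16}\sqrt{|I|}.
\end{align*}
At most $2k$ indices of $I$ lie outside these blocks. Together with \eqref{eq:c1},
they contribute at most $CkT_0\log n\le CL^2R^{-3/16}\sqrt m$.
\end{proof}

\subsection{Limit theorems for $\widehat F_n$}

For $0\le u<v\le1$, let $h=v-u$, and let $\iota_t$ be the length of
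$(t-1,t]\cap(nu,nv]$. On each scale $m$, at most two Haar vectors are not
orthogonal to $\iota$, and they satisfy $|\ip\iota\psi|\le\min(nh,m)/\sqrt m$.
Hence, for every $z\in\R^N$,
\begin{align}\label{eq:haar}
|\ip z\iota|\le2\sum_{m=2,4,\ldots,N}\frac{\min(nh,m)}{\sqrt m}
\max_{m(\psi)=m}|\ip z\psi|.
\end{align}
Note that $W_n(v)-W_n(u)=n^{-1/2}\ip{\hat\theta-\theta}\iota$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\step{i} We first prove tightness. Apply Lemma~\ref{lem:stoch}(a) with $z=Kx_m$,
where $K\ge2$. There are at most $2N/m$ vectors of scale $m$, so
\begin{align*}
P\Big(\max_\psi\frac{|I_\psi^3|}{\sqrt{x_{m(\psi)}}}>CK\Big)
\le\sum_m\frac{4N}m\Big(\frac m{eN}\Big)^K\le8e^{-K}.
\end{align*}
Combine this with Lemma~\ref{lem:bias}, the bound on $I_\psi^1$, and the bound
for $m<L$. We find random variables $\Lambda_n=\mathcal O_P(1)$ such that, for
all $\psi$ and $m=m(\psi)$,
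\begin{align}\label{eq:coef}
|e_\psi|\le\Lambda_n\big(\sqrt{x_m}+\sqrt L\,(1\vee m/L)^{-\kappa}\big).
\end{align}
Insert \eqref{eq:coef} into \eqref{eq:haar}. Since $\kappa<\frac12$, the terms
decay geometrically on both sides of $m=nh$. Therefore
\begin{align}\label{eq:incr}
|W_n(v)-W_n(u)|\le C\Lambda_n\big(w_0(h)+\sqrt{Lh}\,(1\vee nh/L)^{-\kappa}\big).
\end{align}
For $h\ge n^{-1/2}$, the second term in the bracket is at most $C\sqrt h$. For
$h\le n^{-1/2}$, it is at most $\sqrt{Lh}$, which is uniformly $o(w(h))$ by
\eqref{eq:w}. Thus, for every $\varepsilon>0$,
\begin{align*}
\lim_{h\to0}\limsup_{n\to\infty}
P\Big(\sup_{0<|u-v|\le h}\frac{|W_n(u)-W_n(v)|}{w(|u-v|)}>\varepsilon\Big)=0.
\end{align*}
Each $W_n$ is Lipschitz continuous and so belongs to $C_0^w$. The map sending $x$
to $(x(u)-x(v))/w(|u-v|)$, extended by zero on the diagonal, embeds $C_0^w$
isometrically onto a closed subspace of $C([0,1]^2)$. Tightness now follows from
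the Arzel\`a--Ascoli criterion.

If $L=\mathcal O(\log n)$, then $\sqrt{Lh}\le Cw_0(h)$ for $h\le n^{-1/2}$. This
shows that the first condition in \eqref{eq:w} implies the second. By
\eqref{eq:incr}, it also gives $\|W_n\|_{w_0}\le C\Lambda_n$.

\step{ii} We identify the limit. Fix $\varepsilon\in(0,1)$, and consider the
boundedly many $\psi$ with $m(\psi)\ge\varepsilon N$. For these, $x_m$ is bounded
and $r\ge\varepsilon n/L$. Lemma~\ref{lem:bias} and \eqref{eq:tau} give
$I_\psi^2=o_P(1)$. Lemma~\ref{lem:stoch}(b) with $T_0=\log n$ gives
$I_\psi^3=\ip\zeta\psi+o_P(1)$. By \eqref{eq:cov},
$\E\ip{\zeta-\chi}\psi^2\le C(\tau(T_0)+\rho^L)\to0$. Hence
$e_\psi-\ip\chi\psi=o_P(1)$.

Now fix $v$, and let $\iota$ correspond to $(0,v]$. We have
\begin{align*}
W_n(v)-n^{-1/2}\ip\chi\iota
=n^{-1/2}\sum_\psi\big(e_\psi-\ip\chi\psi\big)\ip\iota\psi.
\end{align*}
The scales $m\ge\varepsilon N$ contribute $o_P(1)$. On the other scales, the terms
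$e_\psi$ contribute at most $C\Lambda_n(w_0(\varepsilon)+o(1))$ by
\eqref{eq:coef}. The contribution of the terms $\ip\chi\psi$ has $L_2$-norm at
most $C\sqrt\varepsilon$, because $\E\ip\chi\psi^2\le C$. As $\varepsilon$ is
arbitrary, $W_n(v)=n^{-1/2}\sum_{t\le nv}\chi_t+o_P(1)$. Lemma~\ref{lem:linear}
and Step (i) yield $W_n\Rightarrow M$ in $C_0^w$.

\step{iii} Let $p<2$. The oscillations $o_t$ of $f(\mu^n)$ on
$[\frac{t-1}n,\frac tn]$ satisfy $\sum_to_t^p\le C$. By H\"older's inequality, an
increment of $\sqrt n(\bar F_n-F_n)$ over a length $h$ is at most
$C\sqrt h\,(1\vee nh)^{1/2-1/p}$. Treating $h\le n^{-1/2}$ and $h>n^{-1/2}$
separately, we find $\sqrt n\|\bar F_n-F_n\|_{w_0}\to0$. Since $w_0\le Cw$, the
last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Take the $Z_t$ from Lemma~\ref{lem:coupling}, and put
$z_t=\hat\theta_t-\theta_t-\sigma_tZ_t$. All bounds below hold simultaneously for
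all $\psi$ with probability at least $1-C/n$.

Let $m(\psi)\ge LR$. Then $r\ge R$, and $T_0=R^{1/16}\le T$ by \eqref{eq:sizes}.
In Lemma~\ref{lem:stoch}(b), we have $v\le CR^{-c}$ and
$bT/\sqrt m\le2LR^{-\eta}$, by \eqref{eq:tau} and \eqref{eq:sizes}. Together with
Lemma~\ref{lem:bias}, this gives $|e_\psi-\ip\zeta\psi|\le CL^2R^{-c}$. Applying
Lemma~\ref{lem:coupling} to both halves of the support, we conclude that
$|\ip z\psi|\le CL^2R^{-c}$.

Let $m(\psi)<LR$. Lemma~\ref{lem:bias} and Lemma~\ref{lem:stoch}(a), at level
$3\log n$, give $|e_\psi|\le CL$. A Gaussian tail bound then yields
$|\ip z\psi|\le CL$. Now \eqref{eq:haar} shows that
$|\sum_{t\in I}z_t|\le CL\sqrt{LR}+CL^2R^{-c}\sqrt{|I|}$.
\end{proof}

\subsection{Properties of the multiscale test}

\begin{proof}[Proof of Proposition \ref{prop:DS}]
Since $\sigma_n^2\to\sigma^2$ uniformly, we have $c\le\sigma_t^2\le C$. Put
$\varepsilon_n=\log(n)^{-2}$, and apply Theorem~\ref{thm:coupling} with
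$R=\sqrt k$. If $A_0$ is large, then with probability tending to one,
\begin{align}\label{eq:DS1}
\Big|\sum_{t\in I}(\hat\theta_t-\theta_t-\sigma_tZ_t)\Big|
\le\varepsilon_n\sqrt{|I|}\qquad\text{whenever }|I|\ge k/2.
\end{align}

Let $I\in\mathcal I_n$, and let $\nu$ be the number of vectors $\psi$ in the sum
defining $\widehat V(I)$. Then $|\nu k-|I||\le2k$ and $\nu\ge k^3/2$. The
oscillations $o_\psi$ of $\theta$ on their supports satisfy
$\sum o_\psi^4\le C$. Hence
\begin{align*}
\frac1\nu\sum_\psi\ip\theta\psi^2\le\frac k\nu\sum_\psi o_\psi^2
\le\frac{Ck}{\sqrt\nu}\le Ck^{-1/2}.
\end{align*}
The variables $\ip{\sigma Z}\psi$ are independent and normal, with variances
$V(\operatorname{supp}\psi)/k$. By Bernstein's inequality for their squares and a
union bound,
\begin{align*}
\frac1\nu\sum_\psi\ip{\sigma Z}\psi^2=\frac{V(I)}{\nu k}
+\mathcal O_P\Big(\sqrt{\log(n)/k^3}\Big)
\end{align*}
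uniformly in $I$. The triangle inequality in $\R^\nu$ and \eqref{eq:DS1} now give
\begin{align}\label{eq:DS2}
\max_{I\in\mathcal I_n}|\widehat V(I)/V(I)-1|=\mathcal O_P(\varepsilon_n).
\end{align}

We also have
$\max_I|\sum_{t\in I}\sigma_tZ_t|/\sqrt{V(I)}=\mathcal O_P(\sqrt{\log n})$. So the
statistic in (i) changes by $o_P(1)$ if $\hat\theta_t-\theta_t$ is replaced by
$\sigma_tZ_t$ and $\widehat V$ by $V$. Put
$v_j=V(\{1,\ldots,j\})/V(\{1,\ldots,n\})$. The modified statistic has the law of
the supremum defining $T^*$, restricted to the pairs $(v_i,v_j)$ with
$j-i\ge k^4$. This restricted supremum never exceeds $T^*$. Since $k^4\ll n$,
every fixed pair $u<v$ is a limit of such pairs. By continuity of $B$, the
restricted supremum tends to $T^*$ almost surely. This proves (i).

For (ii), \eqref{eq:DS1} shows that the center of $\mathcal C(I_n)$ is
$\theta_0+\Delta_n+\mathcal O_P(\sqrt{V(I_n)}/|I_n|)$. By \eqref{eq:DS2}, its
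radius is
\begin{align*}
\frac{\sqrt{V(I_n)}}{|I_n|}\Big(\sqrt{2\log(n/|I_n|)}+\mathcal O_P(1)\Big).
\end{align*}
Choose an interval $I'$ disjoint from $I_n$ with $|I'|\ge n/3$. Then
$\mathcal C(I')$ lies within distance $\mathcal O_P(n^{-1/2})$ of $\theta_0$. The
two sets are thus disjoint with probability tending to one.
\end{proof}

\subsection{Sharpness of the conditions}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Since $\sigma^2$ has one-sided limits and a positive integral, it is bounded
away from zero on some interval. L\'evy's modulus theorem, applied to $B$ on the
image of this interval under $Q$, gives
$\liminf_{h\to0}\sup_{|u-v|\le h}|M(u)-M(v)|/w_0(h)>0$ almost surely. If
$M\in C_0^w$, then $\sup_{|u-v|\le h}|M(u)-M(v)|=o(w(h))$, because $w$ is
nondecreasing.

(ii) Since $\delta_j^{1/j}\to1$, there are integers $k$ with
$\log n\ll k\le\log(n)^2$ and $\delta_k\ge n^{-1/(2q)}$. Put
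$\gamma=(\log(n)/k)^{1/4}$ and $\pi=n^{-1/2}$. From each $\epsilon_t$, generate a
standard normal $Z_t$ and an independent Poisson variable $\Pi_t$ with mean $\pi$.
Model $0$ is
\begin{align*}
X_t=Z_t+\gamma\sum_{j=0}^{k-1}(\Pi_{t-j}-\pi).
\end{align*}
For $1\le i\le n/2$, model $i$ adds the mean $\gamma\one(i\le t<i+k)$. The
dependence measure is at most $C\pi^{1/q}\le C\delta_j$ for $1\le j<k$, and zero
for $j\ge k$. As $\gamma\to0$ and $k\pi\to0$, any sequence of these models
satisfies the assumptions, with limiting kernel $Z_0$.

Model $i$ arises from model $0$ on replacing $\Pi_i$ by $\Pi_i+1$, which has
likelihood ratio $\Pi_i/\pi$. The average of these ratios has variance
$1/(\lfloor n/2\rfloor\pi)\to0$. Hence the law $P_0$ of the data and the uniform
mixture of the laws $P_i$ merge in total variation. Let $E$ be the event that all
increments of $\tilde F_n$ over the windows $[\frac{i-1}n,\frac{i-1+k}n]$ are
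smaller than $\gamma k/(2n)$. Then $P_0(E^c)+\max_iP_i(E)\ge1-o(1)$. For each $n$
there is thus a model in which, with probability at least $\frac12-o(1)$, some
increment is in error by at least $\gamma k/(2n)$. On this event,
$\sqrt n\|\tilde F_n-\bar F_n\|_{w_0}\ge c\gamma\sqrt{k/\log n}\to\infty$.

(iii) Put $a=n^{-1/4}$. Compare $X_t=\sqrt{1+a^2}Z_t$ with the models
$X_t=a\varsigma_t+Z_t$, where $\varsigma\in\{\pm1\}^n$. The means have
$4$-variation at most $2$, and the limiting kernel is always $Z_0$, so $M=0$. The
value of $\bar F_n(1)$ is $0$ in the first model and $n^{-1/2}$ in the others.
With uniformly distributed signs, the $X_t$ are iid, and the Kullback--Leibler
divergence of their law from $\mathcal N(0,1+a^2)$ is
\begin{align*}
\E\log\cosh(aX_1)-a^2+\tfrac12\log(1+a^2)=\mathcal O(a^6).
\end{align*}
Here we used $\log\cosh y=y^2/2-y^4/12+\mathcal O(y^6)$. As $na^6\to0$, the two
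joint laws merge in total variation. For each $n$, one of the models therefore
has $\sqrt n|\tilde F_n(1)-\bar F_n(1)|\ge\frac12$ with probability at least
$\frac12-o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Baby and Wang(2019)]{BW2019} Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. \emph{Adv. Neural Inf. Process. Syst.} 32.
\bibitem[Bickel and Ritov(1988)]{BR1988} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Birg\'e and Massart(1995)]{BM1995} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\bibitem[Bubeck et~al.(2013)]{BCL2013} Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} 59, 7711--7717.
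\bibitem[Castillo and Nickl(2014)]{CN2014} Castillo, I. and Nickl, R. (2014). On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} 42, 1941--1969.
\bibitem[Catoni(2012)]{Catoni2012} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Ciesielski(1960)]{Ciesielski1960} Ciesielski, Z. (1960). On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci.} 8, 217--222.
\bibitem[Dahlhaus(1997)]{Dahlhaus1997} Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.
\bibitem[Delyon and Juditsky(1996)]{DJ1996} Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3, 215--228.
\bibitem[Dette et~al.(2020)]{DEV2020} Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. \emph{Scand. J. Stat.} 47, 1243--1274.
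\bibitem[D\"umbgen and Spokoiny(2001)]{DS2001} D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\bibitem[Freedman(1975)]{Freedman1975} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem[Frick et~al.(2014)]{FMS2014} Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 495--580.
\bibitem[Ibragimov et~al.(1986)]{INK1986} Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 31, 391--406.
\bibitem[Khismatullina and Vogt(2020)]{KV2020} Khismatullina, M. and Vogt, M. (2020). Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. \emph{J. R. Stat. Soc. B} 82, 5--37.
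\bibitem[K\"ohne and Mies(2025)]{KM2025} K\"ohne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\bibitem[Kutta et~al.(2025)]{KDW2025} Kutta, T., Dette, H. and Wang, S. (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.
\bibitem[Lamperti(1962)]{Lamperti1962} Lamperti, J. (1962). On convergence of stochastic processes. \emph{Trans. Amer. Math. Soc.} 104, 430--435.
\bibitem[Laurent(1996)]{Laurent1996} Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 659--681.
\bibitem[Lepski(1990)]{Lepski1990} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem[Merlev\`ede et~al.(2009)]{MPR2009} Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections} 5, 273--292.
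\bibitem[Mies(2023)]{Mies2023} Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 118, 1011--1022. arXiv:2212.00447.
\bibitem[Mies(2024)]{Mies2024} Mies, F. (2024). Strong Gaussian approximations with random multipliers. arXiv:2412.14346.
\bibitem[Orey(1958)]{Orey1958} Orey, S. (1958). A central limit theorem for $m$-dependent random variables. \emph{Duke Math. J.} 25, 543--546.
\bibitem[Ra\v{c}kauskas and Suquet(2004)]{RS2004} Ra\v{c}kauskas, A. and Suquet, C. (2004). Necessary and sufficient condition for the functional central limit theorem in H\"older spaces. \emph{J. Theoret. Probab.} 17, 221--243.
\bibitem[Rohde(2008)]{Rohde2008} Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. \emph{Ann. Statist.} 36, 1346--1374.
\bibitem[Sakhanenko(1984)]{Sakhanenko1984} Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)} 3, 4--49.
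\bibitem[Wang et~al.(2008)]{WBCL2008} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\bibitem[Wu(2005)]{Wu2005} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem[Zaitsev(2013)]{Zaitsev2013} Zaitsev, A. Yu. (2013). The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys} 68, 721--761.
\bibitem[Zhang(2021)]{Zhang2021} Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. \emph{Statist. Sinica} 31, 797--820.
\bibitem[Zhou and Wu(2009)]{ZhouWu2009} Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist.} 37, 2696--2729.
\end{thebibliography}

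\end{document}
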